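# Staggered Symbol Clocks Let Quadratic-Time Precoders Asymptotically Match Exhaustive GLSE Search over Flat Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Least-Square-Error (GLSE) precoding with a discrete constellation or with antenna selection is a combinatorial search. We show that its large-system performance can be reached in quadratic time once the symbol clocks of the antennas are offset by fractions of a symbol. We assume flat i.i.d. Rayleigh fading, Gaussian data, and cyclic blocks with ideal band-limited pulses. The precoding support is any compact set with a nontrivial rotational symmetry. It is subject to a nondegenerate power constraint and one further symmetric, strictly feasible constraint, such as a limit on the number of nonzero symbols.

Given enough clock phases and a long enough block, our precoder has distortion at most $\mathcal D^\star+\varepsilon$, where $\mathcal D^\star$ is a full replica symmetry breaking formula. It uses a number of matrix–vector products that does not grow with the array size. We prove that neither exhaustive search with synchronous clocks nor any staggered precoder with spectrally white output beats $\mathcal D^\star$. For $M$-PSK with $N$ antennas and $K$ users, $\mathcal D^\star=M^{-(1+o(1))N/K}$ as $N/K$ grows. The constants in the running time depend on $\varepsilon$ and are not claimed to be practical.

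## I. Introduction

A massive MIMO base station is affordable only if each antenna is driven by simple hardware. This restricts the transmit symbols to a small constellation, a small peak power, or a small active set. Bereyhi, Sedaghat, Müller and Fischer [1], extending [2], treat all such restrictions by one rule: transmit the permitted vector whose image under the channel is closest to the data. They evaluate this GLSE precoder by the replica method.

Their largest predicted gains come from nonconvex constraints, for which the rule is an exhaustive search. They ask how much is lost by suboptimal selection algorithms, and they close with two open directions: low-complexity implementations, and precoding over blocks. We show that the second direction can resolve the first.

### A. Precoding as a Search Problem

Message passing was proposed for GLSE precoding in [3], without a guarantee for nonconvex constraints. Sharp analyses exist for convex relaxations followed by thresholding or quantization [4], [5]. These describe particular algorithms and do not reach the exhaustive optimum in general.

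For the closely related perceptron models, both the optimum [6], [7] and the threshold of Lipschitz algorithms [8] have recently been characterized. In the symmetric binary perceptron, stable algorithms provably stop far short of the optimum [9]. One should therefore not expect a better algorithm alone to match exhaustive precoding.

### B. Coupling through the Symbol Clocks

Spatial coupling removes such gaps in decoding and compressed sensing [10]–[12]. It can be produced by offsetting coded packets in time [13]. It has also been studied, through cavity equations and simulations, for constraint satisfaction and lossy compression [14], [15]. In these works the designer chooses the graph or the matrix. A precoder cannot choose its channel.

It can, however, choose when each antenna is clocked. We split the array into $G$ groups and delay group $g$ by $g/G$ of a symbol. This changes neither the constellation, the power, the bandwidth, the singular values of the channel, nor the receivers. What it adds is a symmetry under translation by $1/G$ of a symbol. We show that this symmetry lets a solution found on a short stretch of the block spread over the whole block.

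### Contributions and Analytic Tools

Under the assumptions of Section II, we construct a staggered precoder of complexity $O(N^2)$ with distortion at most $\mathcal D^\star+\varepsilon$ (Proposition 1). We then prove that exhaustive synchronous search has distortion at least $\mathcal D^\star$ (Proposition 2). Nothing is assumed about the pattern of Replica Symmetry Breaking (RSB). In particular, overlap gaps are allowed.

We borrow several tools:

- incremental message passing [16], [17];
- the martingale form of the Parisi functional and its optimality conditions [18], [19];
- Gaussian conditioning [20], [21];
- Guerra's interpolation [22] and Panchenko's synchronization [23]–[25].

The main new step is a threshold saturation theorem for a noncommutative state evolution (Lemma 4). The same channel matrix acts at all times, so the state is a full covariance matrix, and the theory of coupled scalar recursions [12] does not apply. Our argument adapts the sliding method for elliptic equations [26] to the semidefinite order.

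### Notations

The semidefinite order is written $\preceq$, and $\|\cdot\|$ is the Euclidean or operator norm. Scalar functions act on Hermitian matrices through their eigenvalues. The Wirtinger derivatives are $\partial$ and $\bar\partial$. Complex Gaussians are circularly symmetric, and $B$ is a complex Brownian motion with $\mathbb E|B_\tau|^2=\tau$. Logarithms are natural.

## II. Problem Formulation

A base station with $N$ antennas serves $K$ users over a block of $T$ symbols. We assume the following.

(a) The channel $\mathbf H\in\mathbb C^{K\times N}$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries. It is constant over the block and known to the transmitter. Moreover, $K/N\to\alpha\in(0,\infty)$.

(b) The data vectors $\mathbf s_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_T)$ are independent of each other and of $\mathbf H$. The power control factor is $\rho>0$.

(c) The support $\mathbb X\subset\mathbb C$ is compact, and the penalty $u:\mathbb X\to\mathbb R$ is bounded and lower semicontinuous. Both are invariant under a common nontrivial rotation about the origin.

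(d) The power $P>0$ and the budget $\eta$ are such that some distribution on $\mathbb X$ has $\mathbb E|x|^2=P$ and $\mathbb Eu(x)<\eta$. Either $|x|^2=P$ on all of $\mathbb X$, or $\min_{\mathbb X}|x|^2<P<\max_{\mathbb X}|x|^2$.

### A. Staggered Transmission

Antenna $n$ sends the periodic band-limited interpolation of its symbols $\mathbf x_n\in\mathbb X^T$. With a cyclic prefix of one symbol, a delay of $1/G$ symbols acts on the samples as a unitary matrix $\mathbf S$. This matrix multiplies the $f$th Fourier coefficient by $e^{-2\pi\mathrm jf/(GT)}$, for $-T/2<f\le T/2$. Hence
$$
\mathbf S^G\text{ is the cyclic shift},\qquad \|\mathbf S-\mathbf I\|\le\pi/G. \tag{1}
$$
Antenna $n$ belongs to group $g(n)=n\bmod G$. With $\tilde{\mathbf x}_n=\mathbf S^{g(n)}\mathbf x_n$, user $k$ receives $\sum_nH_{kn}\tilde{\mathbf x}_n$ plus noise. The case $G=T=1$ is the synchronous model of [1].

### B. Performance Measures

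The distortion is
$$
D=\frac1{KT}\sum_{k=1}^K\Big\|\sum_{n=1}^NH_{kn}\tilde{\mathbf x}_n-\sqrt\rho\,\mathbf s_k\Big\|^2 .
$$
Limits in $N$ are taken with $G$ and $T$ fixed.

**Definition 1 (Admissible precoders).** A possibly randomized precoder is *admissible* if, in probability,
$$
\frac1N\sum_n\tilde{\mathbf x}_n\tilde{\mathbf x}_n^{\mathsf H}\to P\,\mathbf I_T,\qquad \Big(\frac1{NT}\sum_{n,t}u(x_{n,t})-\eta\Big)_+\to0 .
$$

The first condition says that the output is spectrally white with power $P$. For $T=1$ it only fixes the power.

**Definition 2 (Quadratic-time precoders).** A precoder is *quadratic-time* if it performs $O(1)$ multiplications of a vector by $\mathbf H$ or $\mathbf H^{\mathsf H}$, and $O(N)$ local operations. A local operation evaluates a function, or samples from a conditional distribution, in a fixed finite dimension. The dimension, the function and the distribution do not depend on $N$.

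## III. Asymptotics of Staggered Precoders

### A. The Full RSB Solution

Consider parameters $L>0$, $\kappa\in\mathbb R$, $\lambda\ge0$, and a bounded, nondecreasing, right-continuous function $\gamma:[0,L)\to[0,\infty)$. Put $\Gamma(\tau)=\int_0^\tau\gamma$ and
$$
\phi(h)=\max_{x\in\mathbb X}\big\{2\,\mathrm{Re}(\bar hx)-\kappa(|x|^2-P)-\lambda(u(x)-\eta)\big\}. \tag{2}
$$
Let $\Phi$ solve the Parisi equation
$$
\partial_\tau\Phi+\partial\bar\partial\Phi+\gamma|\bar\partial\Phi|^2=0,\qquad \Phi(L,\cdot)=\phi. \tag{3}
$$
If $\gamma=\mu>0$ on $[a,b)$, this means $\Phi(a,h)=\mu^{-1}\log\mathbb E\exp\{\mu\Phi(b,h+B_{b-a})\}$. Define
$$
\mathcal P=\min_{c>0}\Big\{(\rho+P)c+\int_0^L\frac{\alpha\,d\tau}{c+\Gamma(\tau)}\Big\}+P\Gamma(L)-\Phi(0,0)-L, \tag{4}
$$
and
$$
\mathcal D^\star=\alpha^{-1}\sup_{L,\gamma,\kappa,\lambda}\mathcal P .
$$
The choice $\gamma=0$ corresponds to replica symmetry, and step functions correspond to finitely many RSB steps.

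### B. Achievability and Converse

**Proposition 1.** *Assume (a)–(d). For every $\varepsilon>0$ there are $G_0$ and $T_0$ with the following property. For all $G\ge G_0$ and $T\ge T_0$, some admissible quadratic-time precoder has a distortion that converges, in probability and in mean, to a limit at most $\mathcal D^\star+\varepsilon$. Its $NT$ output symbols are independent and identically distributed.*

**Proof.** See Section V. ∎

**Proposition 2.** *Assume (a)–(d). For all $G,T\ge1$, every admissible precoder, of any complexity, satisfies*
$$
\liminf_{N\to\infty}\mathbb ED\ge\mathcal D^\star .
$$

**Proof.** See Appendix B. ∎

### C. Discussion

With $G=T=1$, Proposition 2 covers every precoder of [1] that meets the power and the budget, including exhaustive search. The staggered precoder is thus at least as good, up to $\varepsilon$. With the same $G$ and $T$ in both propositions, it is also $\varepsilon$-optimal among all staggered precoders with white output.

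As in [1], the constraints apply to the symbols before pulse shaping. We do not treat unbounded supports or general unitarily invariant channels. The local operations act in dimension proportional to $T$, and their cost may grow exponentially in $T$. We do not prove that the synchronous problem is hard.

## IV. Applications

### A. Antenna Selection with Restricted Peak Power

Take $\mathbb X=\{|x|^2\le P_{\max}\}$ and $u(x)=\mathbf 1\{x\ne0\}$, with $0<\eta\le1$ and $0<P<\eta P_{\max}$. Conditions (c) and (d) hold. In [1], tractability is obtained by replacing the $\ell_0$-norm with the $\ell_1$-norm. Propositions 1 and 2 show that, with staggered clocks, the performance of the $\ell_0$ search itself is available in quadratic time.

### B. Discrete Constellations

For $M$-PSK of power $P$, take $u=0$ and $\eta=1$.

**Proposition 3.** *For $M$-PSK, $\mathcal D^\star\ge(\rho+P)e^{-1}M^{-1/\alpha}$ at every load. For fixed $\rho$, $P$ and $M\ge 2$,*
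$$
\lim_{\alpha\downarrow0}\alpha\log\mathcal D^\star=-\log M .
$$

**Proof.** See Appendix C. ∎

One-bit converters correspond to $M=4$. To leading order, each additional antenna per user then lowers the distortion achievable in quadratic time by 6 dB.

## V. Large-System Analysis

We first extract a scalar martingale from (4). Message passing can follow this martingale except on certain intervals. We then cross those intervals by letting the time parameter of the martingale become a matrix.

### A. The Decoupled Precoder

The function $\phi$ is convex and Lipschitz. We use the standard regularity of (3), which follows from the maximum principle and Duhamel's formula. Namely, $|\bar\partial\Phi|\le\max_{\mathbb X}|x|$, and the higher space derivatives are bounded on $[0,L']\times\mathbb C$ for each $L'<L$, uniformly over bounded sets of parameters.

Let
$$
dY_\tau=\gamma(\tau)m_\tau\,d\tau+dB_\tau,\qquad Y_0=0,\qquad m_\tau=\bar\partial\Phi(\tau,Y_\tau). \tag{5}
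$$
By Girsanov's theorem, $Y_\tau$ has a positive density for $\tau>0$. So $\phi$ is almost surely differentiable at $Y_L$, and (2) has there the unique maximizer $X=\bar\partial\phi(Y_L)=\lim_{\tau\uparrow L}m_\tau$. Set
$$
q(\tau)=\mathbb E|m_\tau|^2,\qquad\chi(\tau)=\mathbb E\,\partial\bar\partial\Phi(\tau,Y_\tau).
$$

**Lemma 1.**

1. *For any filtration $(\mathcal F_\tau)$ in which $B$ is a Brownian motion, $\Phi(0,0)$ is the maximum, over $\mathbb X$-valued random variables $\xi$, of*
$$
\mathbb E\Big[2\,\mathrm{Re}(\bar B_L\xi)-\kappa(|\xi|^2-P)-\lambda(u(\xi)-\eta)+\int_0^L\gamma\,|\mathbb E[\xi|\mathcal F_\tau]|^2d\tau\Big]. \tag{6}
$$
*The maximum is attained at $X$.*
2. *We have $m_\tau=\mathbb E[X|\mathcal F_\tau]$ and $\mathbb EX=0$. The function $q$ is continuous and strictly increasing, and it is convex where $\gamma=0$. Moreover,*
$$
\chi\ge0,\qquad d\chi=-\gamma\,dq,\qquad \mathbb E[\bar B_LX]=\int_0^L\chi,\qquad\int_0^L\chi^2\le\mathbb E|X|^2 .
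$$
3. *Both $X$ and $\lambda u(X)$ vary continuously, in probability, along line segments in $(\gamma,\kappa,\lambda)$.*

**Proof.** Differentiating (3) gives $dm=\partial\bar\partial\Phi\,dB+\bar\partial^2\Phi\,d\bar B$, so $m$ is a martingale.

For a bounded adapted process $n$, Itô's formula gives
$$
\mathbb E\Big[\phi\Big(B_L+\int\gamma n\Big)-\int\gamma|n|^2\Big]\le\Phi(0,0),
$$
with equality for $n=m$. Take $n_\tau=\mathbb E[\xi|\mathcal F_\tau]$ and insert $x=\xi$ in (2). This proves the first part, as in [19]. The same representation started from $(\tau,h)$ shows that $\Phi(\tau,\cdot)$ is convex, so $\chi\ge0$.

The formula for $dm$ gives $\mathbb E[\bar B_LX]=\int\chi$ and
$$
q'=\mathbb E\big[(\partial\bar\partial\Phi)^2+|\bar\partial^2\Phi|^2\big]\ge\chi^2 .
$$
Since $\Phi(\tau,\cdot)$ is not affine, $q'>0$ on $(0,L)$. Differentiating (3) twice gives $\chi'=-\gamma q'$. It also shows that the second derivatives are martingales where $\gamma=0$, so $q'$ is nondecreasing there. The symmetry in (c) gives $\mathbb EX=0$.

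Finally, the representation (6) shows that $\Phi$ is continuous in the parameters in the supremum norm. By the derivative bounds and Gronwall's inequality, so is $Y_L$. The maximizers in (2) converge because $\phi$ is differentiable at the limit point. The value $\phi(Y_L)$ then determines $\lambda u(X)$. ∎

For the minimizer $c$ in (4), define
$$
\psi(\tau)=\frac{\alpha}{c+\Gamma(\tau)},\qquad Q(\tau)=-\rho+\frac1\alpha\int_0^\tau\psi^2,\qquad V(\tau)=\int_\tau^L(q-Q).
$$
Then $d\psi=-\gamma\,dQ$, and stationarity in $c$ gives $Q(L)=P$.

**Lemma 2.** *Suppose $\mathcal D^\star>0$, and let $\varepsilon>0$. There are parameters $(L,\gamma,\kappa,\lambda)$ and a compact set $\mathbb K\subset(0,L]$, with minimum $\tau_\circ$ and maximum $\tau_*$, such that the following hold.*

1. *$\mathbb E|X|^2=P$, $\ \mathbb Eu(X)\le\eta$, $\ \tau_*\le\alpha\mathcal D^\star+\varepsilon$, and $q(\tau_*)\ge P-\varepsilon$.*
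2. *$\gamma$ is the distribution function of a measure carried by $\mathbb K$, and $\gamma>0$ on $(\tau_\circ,\tau_*)$. On $\mathbb K$ we have $V=\min_{[0,L]}V$ and $q=Q$.*
3. *$\psi-\chi=1+\gamma(q-Q)$ on $[0,L)$, and $q\ge Q$ on $[0,\tau_\circ]$.*

**Proof.** See Appendix A. ∎

We fix these parameters from now on. In the precoder below, antennas that have received a field of variance $\tau$ have emitted power $q(\tau)$. Producing that field requires emitted power $Q(\tau)$. The iteration can therefore advance only while $q$ stays ahead of $Q$. This may fail in the *gaps*, that is, the components $(a,b)$ of $[\tau_\circ,\tau_*]\setminus\mathbb K$.

### B. Matrix Time

Fix a gap $(a,b)$, on which $\gamma$ equals a constant $\mu>0$. For $a\mathbf I\preceq\boldsymbol\Theta\preceq b\mathbf I$ and $\mathbf h\in\mathbb C^T$, put
$$
\Phi(\boldsymbol\Theta,\mathbf h)=\frac1\mu\log\mathbb E\exp\Big\{\mu\sum_t\Phi(b,h_t+e_t)\Big\},\qquad\mathbf e\sim\mathcal{CN}(\mathbf 0,b\mathbf I-\boldsymbol\Theta).
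$$
For diagonal $\boldsymbol\Theta$, this equals $\sum_t\Phi(\Theta_{tt},h_t)$.

Let $\boldsymbol\Theta_s$ be a nondecreasing piecewise linear path that starts at $a\mathbf I$ and satisfies $\boldsymbol\Theta_s\prec b\mathbf I$. The path may end at $b\mathbf I$, where all quantities are defined as limits. Let $\mathbf B$ have independent Gaussian increments of covariance $d\boldsymbol\Theta_s$. Starting from a vector $\mathbf Y_a$ of $T$ independent copies of $Y_a$, solve
$$
d\mathbf Y=\mu\,d\boldsymbol\Theta\,\mathbf m+d\mathbf B,\qquad\mathbf m=\bar\partial\Phi(\boldsymbol\Theta,\mathbf Y). \tag{7}
$$

The function $e^{\mu\Phi}$ solves the backward heat equation along the path, and (7) is the associated Doob transform. Given $\mathbf Y_a$, the law of $\mathbf Y$ at $\boldsymbol\Theta$ is therefore $\mathcal{CN}(\mathbf Y_a,\boldsymbol\Theta-a\mathbf I)$ tilted by $e^{\mu\Phi(\boldsymbol\Theta,\cdot)}$. *This law does not depend on the path.* At $b\mathbf I$, in particular, the coordinates are independent copies of $Y_b$.

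We may thus define
$$
\mathbf q(\boldsymbol\Theta)=\mathbb E\,\mathbf m\mathbf m^{\mathsf H},\qquad \boldsymbol\chi(\boldsymbol\Theta)=\mathbb E\big[\partial m_t/\partial h_{t'}\big]_{t,t'} .
$$
Their averages over the groups are
$$
\mathcal M(\boldsymbol\Theta)=\frac1G\sum_{g=0}^{G-1}\mathbf S^g\,\mathbf q(\mathbf S^{-g}\boldsymbol\Theta\mathbf S^g)\,\mathbf S^{-g},
$$
and $\mathcal X(\boldsymbol\Theta)$, which is formed in the same way from $\boldsymbol\chi$.

**Lemma 3.** *The following hold on the set $a\mathbf I\preceq\boldsymbol\Theta\prec b\mathbf I$.*

1. *$\mathcal M$ is continuous and order preserving, $\mathcal M(\tau\mathbf I)=q(\tau)\mathbf I$, and $\mathcal M(\mathbf S\boldsymbol\Theta\mathbf S^{-1})=\mathbf S\mathcal M(\boldsymbol\Theta)\mathbf S^{-1}$.*
2. *$\mathcal X+\mu\mathcal M=(\chi(a)+\mu q(a))\mathbf I$.*
3. *There is a function $U\ge0$ with gradient $Q(\boldsymbol\Theta)-\mathcal M(\boldsymbol\Theta)$ and with $U(\tau\mathbf I)=T(V(\tau)-V(a))$.*
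4. *If $\boldsymbol\Pi$ projects onto $\ell$ consecutive coordinates and $a<b'<b$, then*
$$
U\big(a\mathbf I+(b'-a)\boldsymbol\Pi\big)\le\ell\,\big(V(b')-V(a)\big)+Pb\sqrt{8\ell(2+\log\ell)} .
$$

**Proof.** Space derivatives of $e^{\mu\Phi}$ also solve the backward heat equation. After division by $e^{\mu\Phi}$, they are martingales under (7). Hence $\mathbf m$ and $[\partial m_t/\partial h_{t'}]+\mu\mathbf m\mathbf m^{\mathsf H}$ are martingales. The first fact shows that $\mathbf q$ preserves order. The second proves part 2.

Continuity follows from the explicit law of $\mathbf Y$. For diagonal $\boldsymbol\Theta$, the coordinates of $\mathbf m$ are independent and centered, so $\mathbf q(\boldsymbol\Theta)=q(\boldsymbol\Theta)$. The map $\mathbf q$ commutes with coordinate permutations. By (1), the summand defining $\mathcal M$ is then $G$-periodic in $g$. This proves part 1.

Let $\Psi(\boldsymbol\Theta)=\mu^{-1}\mathbb E[\Phi(\boldsymbol\Theta,\mathbf Y)-\Phi(a\mathbf I,\mathbf Y_a)]$. Itô's formula gives $d\Psi=\mathrm{tr}(\mathbf q\,d\boldsymbol\Theta)$ along nondecreasing paths. Semidefinite directions span the Hermitian matrices and $\mathbf q$ is continuous, so $\nabla\Psi=\mathbf q$. With $\theta_1,\dots,\theta_T$ the eigenvalues of $\boldsymbol\Theta$, define
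$$
U(\boldsymbol\Theta)=\sum_t\int_a^{\theta_t}Q-\frac1G\sum_g\Psi(\mathbf S^{-g}\boldsymbol\Theta\mathbf S^g).
$$
Evaluate $\Psi$ along the path $\tau\mapsto\min(\boldsymbol\Theta,\tau)$. Its derivative is the spectral projection onto the eigenvalues above $\tau$. Also $\mathbf q(\min(\boldsymbol\Theta,\tau))\preceq q(\tau)\mathbf I$. Hence $\Psi(\boldsymbol\Theta)\le\sum_t\int_a^{\theta_t}q$, with equality for diagonal matrices. The bound depends only on the spectrum, so
$$
U(\boldsymbol\Theta)\ge\sum_t\big(V(\theta_t)-V(a)\big)\ge0 .
$$

For part 4, note that the entries of $\mathbf S^g$, for $0\le g<G$, are values of the Dirichlet kernel. At cyclic distance $r\ge1$ from the diagonal, their modulus is at most $1/r$. The commutator of $\boldsymbol\Pi$ and $\mathbf S^g$ thus has squared Frobenius norm at most
$$
4\sum_{r\ge1}\min(r,\ell)/r^2\le4(2+\log\ell).
$$
Its rank is at most $2\ell$, so its trace norm is at most $\sqrt{8\ell(2+\log\ell)}$. Since $\mathbf 0\preceq\mathbf q\preceq P\mathbf I$, the function $\Psi$ is $P$-Lipschitz in trace norm. Comparing each term of $U$ with the diagonal term $g=0$ gives the claim. ∎

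### C. Crossing a Gap

**Lemma 4 (Threshold saturation).** *Fix a gap $(a,b)$ and $\zeta>0$. For all sufficiently large $G$ and $T$, there are a nondecreasing piecewise linear path from $a\mathbf I$ to $b\mathbf I$ and a matrix $\mathbf N\succeq\mathbf 0$ such that*
$$
Q(\boldsymbol\Theta)\preceq\mathcal M(\boldsymbol\Theta)+\mathbf N\ \text{ along the path},\qquad\mathrm{tr}\,\mathbf N\le\zeta T,\qquad\|\mathbf N\|\le3\big(Q(b)-Q(a)\big).
$$
*The path satisfies $\boldsymbol\Theta\prec b\mathbf I$ before its endpoint.*

**Proof.** On $[a,b]$, the function $Q=\mathrm{const}-\psi/\mu$ is an increasing Möbius map. So $Q$ and its inverse both preserve the semidefinite order. Recall that $Q=q$ at $a$ and at $b$, and that $V(a)=V(b)$.

Fix a small $\nu\in(0,1)$. For $b'<b$, put $\sigma=\nu(Q(b)-Q(b'))/3$. Since $V'(b)=0$ and $Q'(b)>0$, we can choose $b'$ so that
$$
b-b'\le\nu,\qquad V(b')-V(a)\le\nu\sigma .
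$$
By Lemma 3, we can then choose $\ell$, independently of $G$ and $T$, so that $U(a\mathbf I+(b'-a)\boldsymbol\Pi)\le2\nu\sigma\ell$.

*Step 1: a localized seed.* Let $\boldsymbol\Theta_0$ minimize
$$
U(\boldsymbol\Theta)+\sigma\,\mathrm{tr}\big[\boldsymbol\Pi(b'\mathbf I-\boldsymbol\Theta)\big]+\sigma\,\mathrm{tr}\big[(\mathbf I-\boldsymbol\Pi)(\boldsymbol\Theta-a\mathbf I)\big]
$$
over $a\mathbf I\preceq\boldsymbol\Theta\preceq b'\mathbf I$. All three terms are nonnegative, and the minimum is at most $2\nu\sigma\ell$. Each trace is therefore at most $2\nu\ell$. It follows that
$$
\max_t[\boldsymbol\Theta_0]_{tt}\ge b-3\nu,\qquad\mathrm{tr}(\boldsymbol\Theta_0-a\mathbf I)\le(b+2)\ell. \tag{8}
$$

The gradient of the objective at $\boldsymbol\Theta_0$ is
$$
\mathbf F=Q(\boldsymbol\Theta_0)-\mathcal M(\boldsymbol\Theta_0)+\sigma(\mathbf I-2\boldsymbol\Pi).
$$
By first-order optimality, $\boldsymbol\Theta_0$ minimizes $\mathrm{tr}(\mathbf F\boldsymbol\Theta)$ over the same set. Hence every unit eigenvector $\mathbf v$ of $\mathbf F$ with a positive eigenvalue satisfies $\boldsymbol\Theta_0\mathbf v=a\mathbf v$. Since $\mathcal M\succeq q(a)\mathbf I$, that eigenvalue is at most $Q(a)-q(a)+\sigma=\sigma$. Thus $\mathbf F\preceq\sigma\mathbf I$, and
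$$
Q(\boldsymbol\Theta_0)\preceq\mathcal M(\boldsymbol\Theta_0)+2\sigma\mathbf I. \tag{9}
$$

*Step 2: sliding.* Define
$$
Q(\boldsymbol\Theta_{j+1})=(1-\nu)\mathcal M(\boldsymbol\Theta_j)+\nu Q(b)\mathbf I. \tag{10}
$$
Because $q$ is strictly increasing, all iterates satisfy $a\mathbf I\preceq\boldsymbol\Theta_j\prec b\mathbf I$. By (9) and $\boldsymbol\Theta_0\preceq b'\mathbf I$,
$$
Q(\boldsymbol\Theta_1)\succeq Q(\boldsymbol\Theta_0)-2\sigma\mathbf I+\nu\big(Q(b)-Q(b')\big)\mathbf I=Q(\boldsymbol\Theta_0)+\sigma\mathbf I .
$$
If $G\ge2\pi P/\sigma$, then (1) gives $\|\mathbf SQ(\boldsymbol\Theta_0)\mathbf S^{-1}-Q(\boldsymbol\Theta_0)\|\le\sigma$. Therefore, for $j=0$,
$$
\boldsymbol\Theta_{j+1}\succeq\boldsymbol\Theta_j\qquad\text{and}\qquad\boldsymbol\Theta_{j+1}\succeq\mathbf S\boldsymbol\Theta_j\mathbf S^{-1}.
$$
The update (10) preserves order and commutes with conjugation by $\mathbf S$. So both inequalities hold for every $j$.

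With $J=GT$, the matrix $\boldsymbol\Theta_J$ therefore dominates every cyclic shift of $\boldsymbol\Theta_0$. By (8), *all* its diagonal entries are at least $b-3\nu$.

*Step 3: the path.* Join $a\mathbf I,\boldsymbol\Theta_0,\dots,\boldsymbol\Theta_J,b\mathbf I$ by segments. On each segment, bound $Q$ by its value at the upper end and $\mathcal M$ by its value at the lower end. By (10), the required inequality holds with
$$
\mathbf N=\nu\big(Q(b)-Q(a)\big)\mathbf I+\big[Q(\boldsymbol\Theta_0)-Q(a)\mathbf I\big]+\big[Q(b)\mathbf I-Q(\boldsymbol\Theta_J)\big].
$$
Each of the three terms has norm at most $Q(b)-Q(a)$. Moreover,
$$
\mathrm{tr}\,\mathbf N\le\nu PT+\|Q'\|_\infty\big((b+2)\ell+3\nu T\big).
$$
Choose $\nu$ small, and then $T$ large. ∎

We now assemble a path $\boldsymbol\Theta_s$ from $\mathbf 0$ to $\tau_*\mathbf I$. Fix $\zeta\in(0,1)$. By uniform continuity, $Q-q$ reaches $\zeta$ in only finitely many gaps. Cross those gaps by Lemma 4, with tolerances that sum to at most $\zeta$. Elsewhere use the scalar matrices $\tau\mathbf I$, along which (5) runs in each coordinate.

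Let $\mathbf N$ be $\zeta\mathbf I$ plus the sum of the matrices from Lemma 4. Write $\mathbf M_s,\mathbf X_s,\mathbf Q_s,\boldsymbol\psi_s$ for the values of $\mathcal M,\mathcal X,Q,\psi$ along the path. On the scalar parts, $\mathbf M=q\mathbf I$ and $\mathbf X=\chi\mathbf I$. All four are continuous in $s$, and
$$
\mathbf Q_s\prec\mathbf M_s+\mathbf N,\qquad\mathrm{tr}\,\mathbf N\le2\zeta T,\qquad\|\mathbf N\|\le3P+1. \tag{11}
$$
In a gap, $\boldsymbol\psi^{-1}$ is affine in $\boldsymbol\Theta$ with slope $\mu/\alpha$, while $\boldsymbol\psi+\mu\mathbf Q$ and $\mathbf X+\mu\mathbf M$ are constant. Together with Lemma 2, this gives along the whole path
$$
\alpha\,d\mathbf Q=\boldsymbol\psi\,d\boldsymbol\Theta\,\boldsymbol\psi,\qquad\boldsymbol\psi-\mathbf X=\mathbf I+\gamma\mathbf E,\qquad\text{where }\mathbf E=\mathbf M-\mathbf Q. \tag{12}
$$

Before $\tau_\circ\mathbf I$ we have $\gamma=0$. On the rest of the path, $\|\mathbf E\|\le P$, and part 3 of Lemma 3 gives
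$$
\int\mathrm{tr}(\mathbf E\,d\boldsymbol\Theta)=T\big(V(\tau_\circ)-V(\tau_*)\big)=0 .
$$
Since $\mathbf E+\mathbf N\succeq\mathbf 0$, we also have there
$$
\mathbf E^2\preceq2(\mathbf E+\mathbf N)^2+2\mathbf N^2\preceq(8P+2)(\mathbf E+2\mathbf N).
$$
Integrating this bound and applying Minkowski's inequality to (12) yields
$$
\Big(\frac1T\int\mathrm{tr}\big[(\boldsymbol\psi-\mathbf X)^2d\boldsymbol\Theta\big]\Big)^{1/2}\le\sqrt{\tau_*}+C\sqrt\zeta, \tag{13}
$$
where $C$ depends only on $P$, $L$ and $\sup\gamma$.

### D. The Precoder

The channel is accessed through the following form of Gaussian conditioning [20], [21].

**Lemma 5.** *Suppose an algorithm makes a fixed number of adaptive queries, each a vector $\mathsf a\in\mathbb C^K$ or $\mathsf b\in\mathbb C^N$, and learns about $\mathbf H$ only through the answers. With one matrix–vector product and $O(N)$ further operations per query, one can return answers $\mathsf g(\mathsf a)\in\mathbb C^N$ and $\mathsf z(\mathsf b)\in\mathbb C^K$ that are standard Gaussian and independent of the past.*

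*If the Gram matrices of the vectors $\mathsf a/\sqrt K$ and of the vectors $\mathsf b/\sqrt N$ tend to the identity in probability, then, in Euclidean norm,*
$$
\mathbf H\mathsf b=\mathsf z(\mathsf b)+\frac1{\sqrt\alpha}\sum_{\mathsf a\text{ before }\mathsf b}\frac{\mathsf g(\mathsf a)^{\mathsf H}\mathsf b}N\,\mathsf a+o_{\mathbb P}(\sqrt N). \tag{14}
$$

**Proof.** Let $\mathbf W=\sqrt N\mathbf H$. Orthonormalize each query against the earlier ones of its kind, obtaining $\hat{\mathsf a}$ or $\hat{\mathsf b}$. If a query lies in their span, use any new orthogonal unit vector. Let $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ project onto the spans of the earlier $\hat{\mathsf a}$ and $\hat{\mathsf b}$, respectively. With a fresh standard Gaussian vector $\mathsf e$, return
$$
\mathsf g=(\mathbf I-\boldsymbol\Pi_2)\mathbf W^{\mathsf H}\hat{\mathsf a}+\boldsymbol\Pi_2\mathsf e\qquad\text{or}\qquad\mathsf z=(\mathbf I-\boldsymbol\Pi_1)\mathbf W\hat{\mathsf b}+\boldsymbol\Pi_1\mathsf e .
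$$
By induction, $(\mathbf I-\boldsymbol\Pi_1)\mathbf W(\mathbf I-\boldsymbol\Pi_2)$ is, given the past, a standard Gaussian matrix between the two orthogonal complements. This proves the first claim.

The definitions also give the exact identity
$$
\mathbf W\hat{\mathsf b}=\mathsf z(\mathsf b)+\sum_{\mathsf a\text{ before }\mathsf b}\big(\mathsf g(\mathsf a)^{\mathsf H}\hat{\mathsf b}\big)\hat{\mathsf a}-\boldsymbol\Pi_1\mathsf e .
$$
Now use $\|\boldsymbol\Pi_1\mathsf e\|=O_{\mathbb P}(1)$, $\|\mathbf W\|=O_{\mathbb P}(\sqrt N)$, and the convergence of the Gram matrices. ∎

**Proof of Proposition 1.** Suppose first that $\mathcal D^\star>0$. By (11), every sufficiently fine partition of the path, with points indexed by $i=0,\dots,I$, satisfies
$$
\mathbf Q_i\preceq\mathbf M_{i-1}+\mathbf N. \tag{15}
$$
Write $\Delta_i$ for increments over step $i$, and $\int_i$ for integrals over it.

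*The algorithm.* For each user, the transmitter keeps a buffer in $\mathbb C^T$. It starts as $\mathbf r_k^0=\sqrt\rho\,\mathbf s_k+\mathbf d_k$, with an independent dither $\mathbf d_k\sim\mathcal{CN}(\mathbf 0,\mathbf N)$. After step $i$, the buffer will be Gaussian with covariance $\mathbf M_i+\mathbf N-\mathbf Q_i$. This holds for $i=0$, since $\mathbf M_0=\mathbf 0$ and $\mathbf Q_0=-\rho\mathbf I$. Step $i$ has four parts.

1. **Split.** Consider a pair $(\mathbf w,\mathbf f)$ distributed as $\alpha^{-1/2}\big(\int_i\boldsymbol\psi\,d\mathbf B,\ \int_id\mathbf B\big)$, and an independent Gaussian $\mathbf r'$ of covariance $\mathbf M_{i-1}+\mathbf N-\mathbf Q_i$. The latter exists by (15). By (12), $\mathbf w+\mathbf r'$ has the law of the buffer. Draw $(\mathbf w_k^i,\mathbf f_k^i)$ from the conditional law of $(\mathbf w,\mathbf f)$ given $\mathbf w+\mathbf r'=\mathbf r_k^{i-1}$.

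2. **Form the fields.** Write $\Delta_i\boldsymbol\Theta=\mathbf A\mathbf A^{\mathsf H}$ with $\mathbf A$ of full column rank, and $\mathbf f_k^i=\alpha^{-1/2}\mathbf A\mathsf a_k$. Each coordinate of $(\mathsf a_k)_{k\le K}$ is one query. Collect the answers at antenna $n$ in a vector $\mathsf g_n$, and put $\mathbf h_n^i=\mathbf A\mathsf g_n$.

3. **Advance.** Antenna $n$, in group $g$, runs (5) or (7) over step $i$ of the path $\mathbf S^{-g}\boldsymbol\Theta_s\mathbf S^g$. Its driving noise has total increment $\mathbf S^{-g}\mathbf h_n^i$ and is filled in by an independent bridge. Put $\mathbf v_n^i=\mathbf S^g\Delta_i\mathbf m_n$.

4. **Update.** Write $\Delta_i\mathbf M=\mathbf C\mathbf C^{\mathsf H}$ with $\mathbf C$ of full column rank, and $\mathbf v_n^i=\mathbf C\mathsf b_n$. Query the coordinates of $(\mathsf b_n)_{n\le N}$. With the answers $\mathsf z_k$, put $\mathbf z_k^i=\mathbf C\mathsf z_k$ and $\mathbf r_k^i=\mathbf r_k^{i-1}-\mathbf w_k^i-\mathbf z_k^i$.

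Finally, each antenna runs (5) from $\tau_*$ to $L$ with private noise and outputs $\mathbf x_n\in\mathbb X^T$. Let $\mathbf v_n^{I+1}$ be this last increment, multiplied by $\mathbf S^g$. For the analysis, query it as in part 4. This gives vectors $\mathbf z_k^{I+1}$ of covariance $(P-q(\tau_*))\mathbf I$.

The number of steps does not depend on $N$, so the precoder is quadratic-time.

*The output law.* By Lemma 5, all answers are independent standard Gaussians. The antennas therefore follow independent diffusions. By path independence, the output symbols are i.i.d. copies of $X$. Admissibility follows from Lemma 2, $\mathbb EX=0$, and the law of large numbers.

Likewise, the variables of different users are i.i.d. By induction, each buffer has the stated covariance and is independent of the pairs already split off. Hence the pairs $(\mathbf w_k^i,\mathbf f_k^i)$ are independent over $i$.

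*The distortion.* The $\mathbf v_n^i$ are martingale increments whose covariance, averaged over the groups, is $\Delta_i\mathbf M$. Both Gram conditions of Lemma 5 thus hold. The increment $\mathbf v_n^i$ is uncorrelated with the earlier fields. By Itô's formula, the group average of $\mathbb E[\mathbf v_n^i(\mathbf h_n^i)^{\mathsf H}]$ is $\int_i\mathbf X\,d\boldsymbol\Theta$. So (14) reads
$$
\sum_nH_{kn}\mathbf v_n^i\approx\mathbf z_k^i+\bar{\mathbf X}_i\mathbf f_k^i,\qquad\bar{\mathbf X}_i=\Big(\int_i\mathbf X\,d\boldsymbol\Theta\Big)(\Delta_i\boldsymbol\Theta)^{+}.
$$
Here $^+$ is the pseudoinverse, and the squared error averaged over $k$ vanishes in probability. For $i=I+1$, the second term is absent.

Since $\sum_i\mathbf v_n^i=\tilde{\mathbf x}_n$, summing over $i$ gives
$$
\sqrt\rho\,\mathbf s_k-\sum_nH_{kn}\tilde{\mathbf x}_n\approx\sum_{i=1}^I(\mathbf w_k^i-\bar{\mathbf X}_i\mathbf f_k^i)+\mathbf r_k^I-\mathbf d_k-\mathbf z_k^{I+1}. \tag{16}
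$$
The right side is i.i.d. over $k$, so $D$ converges in probability. It also converges in mean, because $\mathbb X$ is bounded and $\|\mathbf H\|$ has bounded moments.

The vector $\bar{\mathbf X}_i\int_id\mathbf B$ is the conditional mean of $\int_i\mathbf X\,d\mathbf B$ given $\int_id\mathbf B$. Since $\mathbf X$ is uniformly continuous, the second moment of the sum in (16) tends to $\alpha^{-1}\int\mathrm{tr}[(\boldsymbol\psi-\mathbf X)^2d\boldsymbol\Theta]$ as the partition is refined. Because $q(\tau_*)=Q(\tau_*)$, both $\mathbf r_k^I$ and $\mathbf d_k$ have covariance $\mathbf N$. For a fine partition, (11), (13) and Lemma 2 give
$$
\lim_N\sqrt D\le\sqrt{\mathcal D^\star+\varepsilon/\alpha}+\sqrt\varepsilon+C'\sqrt\zeta,
$$
where $C'$ does not depend on $\zeta$, $G$ or $T$. Choosing first $\varepsilon$ and then $\zeta$ small proves the claim.

*The case $\mathcal D^\star=0$.* By (17) below, $\sup\mathcal P\ge0$ may be computed over $L\le4\alpha(\rho+P)$. The minimum in (4) is at most $2\sqrt{\alpha(\rho+P)L}$. When $\alpha$ increases to $\alpha'$, this minimum grows by a factor between $1$ and $\alpha'/\alpha$. Hence $\sup\mathcal P$ is continuous in $\alpha$. The choice $\gamma=\kappa=\lambda=0$ shows that it is positive for large $\alpha$.

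We can therefore find a load $\alpha'>\alpha$ at which $\sup\mathcal P$ is positive but arbitrarily small. Let the transmitter simulate extra users to reach this load, and apply the first case. The total squared error of the real users is at most that of all users. ∎

## VI. Conclusion

Over flat Rayleigh fading and under (a)–(d), fractional clock offsets allow a quadratic-time precoder to match exhaustive GLSE search in the large-system limit. The optimality conditions of the RSB formula give an equal-area condition on each gap. Staggering turns that condition into a path which message passing can follow.

It remains open how few clock phases suffice in practice, and whether the local operations can be made polynomial in the block length. The extension to the unitarily invariant channels of [1] is also open.

## Appendix A: Proof of Lemma 2

*Compactness.* If $|x|^2$ is constant on $\mathbb X$, then $\kappa$ is irrelevant and we set $\kappa=\Gamma(L)$. Taking constant $\xi$ in (6) gives
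$$
\Phi(0,0)-P\Gamma(L)\ge\max_x\big\{(\Gamma(L)-\kappa)(|x|^2-P)-\lambda(u(x)-\eta)\big\}.
$$
The right side is continuous and positively homogeneous in $(\Gamma(L)-\kappa,\lambda)$. By (d), it is positive away from the origin. So, for some $c_0>0$,
$$
\mathcal P\le2\sqrt{\alpha(\rho+P)L}-L-c_0\big(|\Gamma(L)-\kappa|+\lambda\big). \tag{17}
$$
Letting $L\downarrow0$ with $\gamma=\kappa=\lambda=0$ shows that $\sup\mathcal P\ge0$ at every load.

Now let $\mathcal D^\star>0$, and write $\bar\gamma=\sup\gamma$. For small $\delta>0$, the functional $\mathcal P-\delta\log(1+\bar\gamma)$ has a positive supremum. By (17), a maximizing sequence has bounded parameters, with $L$ bounded away from zero. By (6) and Brownian scaling, the functional is upper semicontinuous under almost everywhere convergence of the rescaled $\gamma$. Helly's theorem gives a maximizer. If $\sup\mathcal P$ is itself attained, we take $\delta=0$ instead.

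*First-order conditions.* Expression (6) is affine in $(\gamma,\kappa,\lambda)$, and its maximizer varies continuously by Lemma 1. Varying $\kappa$ and $\lambda$ gives
$$
\mathbb E|X|^2=P,\qquad\mathbb Eu(X)\le\eta,\qquad\lambda\big(\mathbb Eu(X)-\eta\big)=0 .
$$
At $\lambda=0$, the inequality uses the lower semicontinuity of $u$.

The derivative of $\mathcal P$ in a direction $\gamma_1$ is $\int\gamma_1(Q-q)=-\int V\,d\gamma_1$. Adding an atom to $d\gamma$, and rescaling $d\gamma$, therefore give
$$
V\ge-\frac\delta{1+\bar\gamma},\qquad\text{with equality on }\operatorname{supp}d\gamma. \tag{18}
$$
Since $V'(0)=-\rho<0$, the support avoids $0$. On the support we have $q=Q$. At interior points this follows from $V'=0$, and at $L$ both sides equal $P$.

Because $\gamma=0$ near the origin, we may lengthen or shorten this initial interval. The derivative of $\mathcal P$ under this change is $\psi(0)-\chi(0)-1$, so it vanishes. Together with $d\psi=-\gamma\,dQ$, $d\chi=-\gamma\,dq$ and $(q-Q)\,d\gamma=0$, this gives
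$$
\psi-\chi=1+\gamma(q-Q).
$$

*The value.* Integration by parts shows that the first two terms of (4) sum to $2\int\psi+\int\gamma Q$. By Lemma 1, $\Phi(0,0)=2\int\chi+\int\gamma q$. Hence
$$
\mathcal P=\int_0^L(\psi-\chi)=L+\int V\,d\gamma\ge L-\delta. \tag{19}
$$
In particular, $L\le\alpha\mathcal D^\star+\delta$.

*The set $\mathbb K$.* If $\delta=0$, take $\mathbb K=\operatorname{supp}d\gamma\cup\{L\}$. Then $V(L)=0=\min V$ and $q(\tau_*)=P$.

Otherwise take $\mathbb K=\operatorname{supp}d\gamma$ and let $\delta\downarrow0$. Then $\mathcal P\to\alpha\mathcal D^\star$. Also $\bar\gamma\to\infty$, since a bounded subsequence would produce a maximizer of $\mathcal P$. By (18), $\tau_*<L$, and $\gamma=\bar\gamma$ on $[\tau_*,L)$. Lemma 1 gives
$$
\bar\gamma\,\big(P-q(\tau_*)\big)\le\chi(\tau_*)\le\sqrt{P/\tau_*}.
$$
Suppose that $\tau_*\to0$ along a subsequence. Then $\psi(\tau)\le\alpha/(\bar\gamma(\tau-\tau_*))\to0$ for each fixed $\tau>0$. As $\int\psi^2=\alpha(\rho+P)$ and $L$ is bounded, this forces $\int\psi\to0$. That contradicts (19) and $\mathcal D^\star>0$. Hence $q(\tau_*)\to P$, and a small $\delta$ suffices.

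*The initial interval.* On $[0,\tau_\circ]$, the function $q-Q$ is convex and vanishes at $\tau_\circ$. If it were negative at some $\tau$, it would be negative on $(\tau,\tau_\circ)$. Then $V(\tau)<V(\tau_\circ)$, contradicting minimality. ∎

## Appendix B: Proof of Proposition 2

Fix $(L,\gamma,\kappa,\lambda)$. We show that $\alpha\liminf\mathbb ED\ge\mathcal P$. Approximating $\gamma$ from below and using (6), we may assume that $\gamma=0$ on $[0,\tau_0)$ and $\gamma=\mu_j$ on $[\tau_{j-1},\tau_j)$. Here $0<\tau_0<\dots<\tau_r=L$ and $0<\mu_1<\dots<\mu_r$.

We use the following results of Panchenko ([23, Chs. 2–3], [24, Secs. 5–6 and Thm. 3], [25, Sec. 5]).

> Consider random Gibbs measures on configurations of $N$ bounded real vector spins with constant self-overlap matrix. There is a centered Gaussian perturbation of the Hamiltonian, of variance $o(N)$ and depending on auxiliary random parameters, with the following property. If the perturbed log-partition function has variance $O(N)$, then the matrix Ghirlanda–Guerra identities hold asymptotically, on average over those parameters. In any limit satisfying these identities, the overlap matrix of two replicas is symmetric and positive semidefinite, and it is a continuous nondecreasing function of its trace. The array of traces is a limit of overlap arrays of finite Ruelle cascades.

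*Step 1: type classes.* Round the symbols to a finite set $\mathbb X'\subset\mathbb X$ so that both $x$ and $u(x)$ move by at most $\delta$. This changes $\mathbb ED$ and the constraints by $O(\delta)$.

Classify the blocks by the empirical distribution of $\mathbf x_n$ in each group. There are polynomially many classes. On each class $\Sigma$, the real Gram matrix of the spins $(\mathrm{Re}\,\tilde{\mathbf x}_n,\mathrm{Im}\,\tilde{\mathbf x}_n)$ is constant. Moreover, $\min_\Sigma\sqrt D$ is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. By Gaussian concentration, it suffices to bound $\mathbb E\min_\Sigma D$ along any sequence of classes that meet the constraints up to $O(\delta)$.

*Step 2: interpolation.* Fix $\beta>\mu_r$. Let $(p_\omega)$ be a Ruelle cascade with parameters $\mu_j/\beta$. Let $h_{n,t}(\omega)$ be independent complex Gaussian processes with covariance $\tau_{\omega\wedge\omega'}$. Put $\mathbf Z_k(x)=\sum_nH_{kn}\tilde{\mathbf x}_n-\sqrt\rho\,\mathbf s_k$, extended to an i.i.d. sequence in $k$. With $K_\theta\sim\mathrm{Poisson}(\theta\alpha N)$ and $\theta\in[0,1]$, define
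$$
f(\theta)=-\frac1{\beta N}\mathbb E\log\sum_{\omega,\,x\in\Sigma}p_\omega\exp\Big\{-\beta\sum_{k\le K_\theta}\|\mathbf Z_k(x)\|^2+2\beta\sqrt{1-\theta}\,\mathrm{Re}\langle h(\omega),x\rangle+\mathrm{pert}(x)\Big\}.
$$

Keeping only the minimizer gives $f(1)\le\alpha T\,\mathbb E\min_\Sigma D+o(1)$. At $\theta=0$, insert the multipliers from (2), extend the sum to all blocks over $\mathbb X'$, and apply the cascade recursion [23, Thm. 2.9]. This gives
$$
f(0)\ge-T\Phi(0,0)-T\beta^{-1}\log|\mathbb X'|-O(\delta)-o(1). \tag{20}
$$

Write $\mathbf R_{12}=N^{-1}\sum_n\tilde{\mathbf x}_n^1(\tilde{\mathbf x}_n^2)^{\mathsf H}$, and let $\langle\cdot\rangle$ denote the Gibbs average. Poisson differentiation and Gaussian integration by parts give, with a fresh row $\mathbf Z$,
$$
f'(\theta)=-\frac\alpha\beta\mathbb E\log\big\langle e^{-\beta\|\mathbf Z(x)\|^2}\big\rangle+\beta\,\mathbb E\big\langle L\,\mathrm{tr}\,\mathbf R_{11}-\tau_{\omega^1\wedge\omega^2}\,\mathrm{Re}\,\mathrm{tr}\,\mathbf R_{12}\big\rangle. \tag{21}
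$$

*Step 3: the limit of the derivative.* Jensen's inequality gives
$$
0\le-\log\langle e^{-\beta\|\mathbf Z\|^2}\rangle\le\beta\langle\|\mathbf Z\|^2\rangle .
$$
So the effect of adding a row has a bounded second moment, and $f'$ is bounded. By the Poisson and Gaussian Poincaré inequalities, the rows, the perturbation and the root field contribute $O(N)$ to the variance of the log-partition function. Given these, the cascade contributes $O(1)$, by its invariance property. The quoted results therefore apply.

Fix $\theta$. To bound $\liminf f'(\theta)$ from below, it suffices to treat perturbation parameters along which the identities hold and the overlap array converges.

The first term of (21) is continuous in the law of that array. Indeed, the moments of $\langle e^{-\beta\|\mathbf Z\|^2}\rangle$ are means of bounded continuous functions of finitely many overlaps, and the logarithm is uniformly integrable. By cascade invariance, $\omega^1\wedge\omega^2$ has its unperturbed law. The second term of (21) is then smallest when $\tau_{\omega^1\wedge\omega^2}$ and $\mathrm{Re}\,\mathrm{tr}\,\mathbf R_{12}$ are coupled monotonically.

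By approximation, we may thus assume that the overlaps come from a finite cascade, with Hermitian values
$$
\mathbf 0\preceq\mathbf R_0\preceq\dots\preceq\mathbf R_r\preceq\mathbf R_{r+1}:=\mathbf R_{11}.
$$
Allowing repeated values of $\tau_j$ and $\mathbf R_j$, we may use the same levels $\mu_j$ for both cascades. Put $\mu_{r+1}=\beta$, $\tau_{r+1}=L$, and
$$
\mathbf A_j=\mathbf I+\sum_{i>j}\mu_i(\mathbf R_i-\mathbf R_{i-1}).
$$
For $\mathbf e\sim\mathcal{CN}(\mathbf 0,\mathbf C)$,
$$
\mathbb E\,e^{-\mu(\mathbf z+\mathbf e)^{\mathsf H}\mathbf A^{-1}(\mathbf z+\mathbf e)}=\frac{\det\mathbf A}{\det(\mathbf A+\mu\mathbf C)}\,e^{-\mu\mathbf z^{\mathsf H}(\mathbf A+\mu\mathbf C)^{-1}\mathbf z}.
$$
Applying this identity at each level bounds (21) from below by
$$
\alpha\,\mathrm{tr}\big[\mathbf A_0^{-1}(\rho\mathbf I+\mathbf R_0)\big]+\sum_{j=1}^{r+1}\Big\{\frac\alpha{\mu_j}\log\frac{\det\mathbf A_{j-1}}{\det\mathbf A_j}+\mu_j\,\mathrm{tr}(\tau_j\mathbf R_j-\tau_{j-1}\mathbf R_{j-1})\Big\}. \tag{22}
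$$

*Step 4: a determinant inequality.* Let $\mathbf C_j=\alpha\mathbf A_0^{-1}+\Gamma(\tau_j)\mathbf I$, and
$$
e_j=\mathrm{tr}(\mathbf C_j\mathbf A_j/\alpha)-T-\log\det(\mathbf C_j\mathbf A_j/\alpha).
$$
Then $e_j\ge0$ and $e_0=0$. Since $1/\mu_j$ decreases, $\alpha\sum_j(e_j-e_{j-1})/\mu_j\ge0$. Subtract this quantity from (22), and use
$$
\mathbf C_j-\mathbf C_{j-1}=\mu_j(\tau_j-\tau_{j-1})\mathbf I,\qquad\mathbf A_j-\mathbf A_{j-1}=-\mu_j(\mathbf R_j-\mathbf R_{j-1}).
$$
The $j$th summand becomes $\alpha\int_{\tau_{j-1}}^{\tau_j}\mathrm{tr}(\mathbf C_0+\Gamma\mathbf I)^{-1}d\tau$ plus the increment of $\mathrm{tr}(\mathbf C_j\mathbf R_j-\tau_j\mathbf A_j)$. After telescoping, (22) is at least
$$
\mathrm{tr}\big[\mathbf C_0(\rho\mathbf I+\mathbf R_{11})\big]+\alpha\int_0^L\mathrm{tr}\big(\mathbf C_0+\Gamma(\tau)\mathbf I\big)^{-1}d\tau+\Gamma(L)\,\mathrm{tr}\,\mathbf R_{11}-TL .
$$

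Now $\mathbf R_{11}\succeq(P-O(\delta))\mathbf I$, and each eigenvalue of $\mathbf C_0$ is a candidate for $c$ in (4). Hence
$$
\liminf_N f'(\theta)\ge T\big(\mathcal P+\Phi(0,0)\big)-O(\delta),
$$
with an error that does not depend on $\beta$. Integrate over $\theta$ by Fatou's lemma and add (20). Then let $\beta\to\infty$ and $\delta\to0$. ∎

## Appendix C: Proof of Proposition 3

Put $C=\rho+P$. We may take $\kappa=\lambda=0$.

*Lower bound.* Let $\gamma\equiv\mu$ and $L=\alpha/\mu$. Bounding the maximum over the $M$ points by a sum gives $\Phi(0,0)\le P\Gamma(L)+\mu^{-1}\log M$. The minimum in (4) is at least
$$
\min_c\Big\{Cc+\frac\alpha\mu\log\frac\alpha c\Big\}=\frac\alpha\mu\big(1+\log(\mu C)\big).
$$
So $\mathcal P\ge(\alpha\log(\mu C)-\log M)/\mu$. Choosing $\mu C=eM^{1/\alpha}$ gives the bound.

*Upper bound.* Let $\alpha\le1$, and fix any $L$ and $\gamma$. Put
$$
t_0=\sup\{\tau<L:\tau\gamma(\tau)^2\le1\},\qquad\mu=t_0^{-1/2},\qquad\tilde\gamma=\max(\gamma,\mu),\qquad s(\tau)=\int_0^\tau\tilde\gamma^2 .
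$$
Then $\tilde\gamma=\mu$ before $t_0$, $\tilde\gamma=\gamma$ after $t_0$, and $s(t_0)=1$.

Let $\xi$ be uniform on $\mathbb X$. Observe it with gain $\tilde\gamma(\tau)$ in white Gaussian noise, and let $B$ be the innovation process. Let $\mathcal I(s)$ be the mutual information at signal-to-noise parameter $s$. It satisfies $\mathcal I'=\mathrm{mmse}$ [27] and $\mathcal I(\infty)=\log M$. By (6),
$$
\Phi(0,0)-P\Gamma(L)\ge\int_0^L(2\tilde\gamma-\gamma)\,\mathrm{mmse}(s(\tau))\,d\tau\ge\int_0^L\frac{d\mathcal I(s(\tau))}{\tilde\gamma(\tau)} .
$$

Take $c=\sqrt\alpha/\mu$ in (4). For $\tau\ge t_0$, define
$$
F(\tau)=(C+1)\sqrt\alpha+\alpha\log\Big(1+\frac1c\int_{t_0}^\tau\gamma\Big)-\mathcal I(s(\tau)).
$$
Then
$$
\mathcal P+L\le\frac{F(t_0)}\mu+\int_{t_0}^L\frac{dF}{\tilde\gamma}=\int_0^{1/\mu}F(\tau_y)\,dy,
$$
where $\tau_y=\sup\{\tau<L:\tilde\gamma(\tau)<1/y\}$. Note that $s(\tau_y)\le L/y^2$.

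Since $\mu\int_{t_0}^\tau\gamma\le s(\tau)-1$, we have
$$
F\le(C+1)\sqrt\alpha+\alpha\log(s/\sqrt\alpha)-\mathcal I(s).
$$
Fix $0<R<\log M$, and choose $s_1\ge1$ with $\mathcal I(s_1)>R$. For all small $\alpha$, the right side is negative on $1\le s\le s_1$, and it is at most $\alpha\log s-R$ for $s\ge s_1$. Therefore
$$
\mathcal P\le\int_0^\infty\big(\alpha\log(L/y^2)-R\big)_+dy-L=2\alpha\sqrt L\,e^{-R/(2\alpha)}-L\le\alpha^2e^{-R/\alpha}.
$$
Thus $\mathcal D^\star\le\alpha e^{-R/\alpha}$ for all small $\alpha$. Letting $R\uparrow\log M$ completes the proof. ∎

## References

[1] A. Bereyhi, M. A. Sedaghat, R. R. Müller, and G. Fischer, "GLSE precoders for massive MIMO systems: Analysis and applications," arXiv:1808.01880.

[2] M. A. Sedaghat, A. Bereyhi, and R. R. Müller, "LSE precoders for massive MIMO with signal constraints: Fundamental limits," arXiv:1612.07902.

[3] A. Bereyhi, M. A. Sedaghat, and R. R. Müller, "Precoding via approximate message passing with instantaneous signal constraints," arXiv:1801.02442.

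[4] "Performance analysis of joint antenna selection and precoding methods in multi-user massive MISO," arXiv:2409.04924.

[5] Z. Wu, J. Ma, Y.-F. Liu, and B. Clerckx, "An AMP-based asymptotic analysis for nonlinear one-bit precoding," arXiv:2601.13214.

[6] OpenAI, "The free energy of the Ising random perceptron," preprint, 2026.

[7] H.-B. Chen and J.-C. Mourrat, "On Hamilton–Jacobi equations and perceptron models," arXiv:2611.20870.

[8] B. Huang, M. Sellke, and N. Sun, "Algorithmic threshold for high-dimensional projection pursuit I: General theory," arXiv:2608.29416.

[9] D. Gamarnik, E. C. Kızıldağ, W. Perkins, and C. Xu, "Algorithms and barriers in the symmetric binary perceptron model," *Proc. FOCS*, 2022.

[10] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," arXiv:1201.2999.

[11] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

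[12] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[13] D. Truhachev and C. Schlegel, "Coupling data transmission for multiple-access communications," *IEEE Trans. Inf. Theory*, 2019.

[14] S. H. Hassani, N. Macris, and R. Urbanke, "Threshold saturation in spatially coupled constraint satisfaction problems," *J. Stat. Phys.*, 2013.

[15] V. Aref, N. Macris, and M. Vuffray, "Approaching the rate-distortion limit with spatial coupling, belief propagation, and decimation," *IEEE Trans. Inf. Theory*, 2015.

[16] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," *Proc. FOCS*, 2019.

[17] A. El Alaoui, A. Montanari, and M. Sellke, "Optimization of mean-field spin glasses," *Ann. Probab.*, 2021.

[18] A. Auffinger and W.-K. Chen, "The Parisi formula has a unique minimizer," *Commun. Math. Phys.*, 2015.

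[19] J.-C. Mourrat, "Un-inverting the Parisi formula," arXiv:2308.10715.

[20] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[21] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313.

[22] F. Guerra, "Broken replica symmetry bounds in the mean field spin glass model," *Commun. Math. Phys.*, 2003.

[23] D. Panchenko, *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[24] D. Panchenko, "Free energy in the Potts spin glass," arXiv:1512.00370.

[25] D. Panchenko, "Free energy in the mixed $p$-spin models with vector spins," arXiv:1512.04441.

[26] H. Berestycki and L. Nirenberg, "On the method of moving planes and the sliding method," *Bol. Soc. Brasil. Mat.*, 1991.

[27] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.
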